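\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Te}{\mathcal{T}_{\varepsilon}}
\newcommand{\dG}{\nabla_{\!\mathcal{G}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Speed and Limit of $\varphi$-Synchronization for Nonlinear Agents with Shear on Symmetric Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical nonlinear agents with a convex Lyapunov function $\varphi$ are known to reach a common value of $\varphi$ under diffusive coupling and joint connectivity. We study how long this takes in a large network, and which value is reached. We assume that $\varphi$ is strongly convex, that the weights are symmetric, and that each link of a bounded-degree graph is active in every time window of a fixed length. We also assume a shear condition, which for planar conservative oscillators means that the frequency is not constant on any interval of energies.

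The total time during which the mean disagreement in $\varphi$ exceeds a given tolerance is then at most a constant times the routing cost of the graph. On a torus of side $L$ this is $O(L)$, which is optimal for conservative agents, whereas linear consensus needs a time of order $L^2$. On tori the common value obeys a minimum rule: it does not exceed the average of $\varphi$ over any cube, up to an error that is small for large cubes and independent of the network size. Finally, we consider planar conservative oscillators whose frequency has nonzero derivative, with spatially periodic weights of any fixed strength. For independent initial states drawn from an arbitrarily small ball, the common value tends to zero in probability as the torus grows.
\end{abstract}

\section{Introduction}\label{sec-intro}

Let $N$ identical agents, indexed by $\V=\{1,\dots,N\}$, have states $x_i(t)\in\R^n$ governed by
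\begin{equation}\label{sys}
\dot x_i=f(x_i)+\sum_{j\in\V}a_{ij}(t)(x_j-x_i).
\end{equation}
Here $f$ is the inherent dynamics and $a_{ij}(t)\ge0$ is the weight of the link between $i$ and $j$. The weight vanishes while the link is switched off.

For $f=0$, joint connectivity of the links gives consensus \cite{jlm,moreau}. For Lipschitz $f$, synchronization is usually obtained by making the coupling strong enough \cite{wu-chua}. Yang, Meng, Shi, Hong and Johansson \cite{yang} found a nonlinear class for which the coupling strength plays no role. If $f$ has a convex Lyapunov function $\varphi$, which we call the \emph{energy}, then under uniform joint strong connectivity all the energies $\varphi(x_i(t))$ converge to one number. They named this $\varphi$-synchronization. Related results for gradient dynamics are in \cite{shi}. The proof in \cite{yang} is by contradiction and, as its authors point out, gives no rate. It does not identify the limit either.

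Linear theory suggests an answer to both questions. With symmetric weights the limit should be an average, and the time should be diffusive, hence quadratic in the length of a path or ring \cite{noot,ot}. Faster agreement has been obtained by redesigning the protocol, through lifted Markov chains \cite{dhn,clp}, momentum on fixed or slowly varying graphs \cite{olshevsky,dvinskikh}, or nonsmooth rules that compute an extremum \cite{cortes}.

We show that both predictions fail for the unmodified system \eqref{sys} when the agents have \emph{shear}, the basic example being an oscillator whose frequency depends on its energy. Neighbors with different energies drift out of phase, and coupling between agents that are out of phase destroys energy. Differences in energy are thus removed by dissipation before diffusion can average them. We work with strongly convex $\varphi$ and with symmetric weights that are recurrently active on a graph of bounded degree. In this setting we prove the following.
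\begin{itemize}
\item The time spent away from $\varphi$-synchronization, measured by the mean disagreement, is bounded by the routing cost of the graph. This is the kind of multicommodity flow bound that optimally designed lifts achieve in \cite{clp}. It is linear in the diameter on vertex-transitive graphs.
\item On a torus, one large cube of low energy pulls the whole network down to nearly its level, however large the network is. Under nondegenerate shear and in dimension at most three, even one agent has an effect that does not vanish as $N\to\infty$.
\item For planar conservative oscillators, shear is necessary as well as sufficient for the linear time bound. If the shear is nondegenerate and the weights are spatially periodic, arbitrarily small random errors in the initial state bring a large torus almost to rest.
\end{itemize}
The last result differs from classical amplitude death \cite{aek,ms}, which relies on non-identical frequencies. It also contrasts with the diffusive stability of homogeneous oscillations under localized perturbations, proved for limit cycles in \cite{gs}.

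The model and the general theorems are stated in Section~\ref{sec-prob} and proved in Section~\ref{sec-proofs}. Section~\ref{sec-planar} treats planar oscillators, with proofs in the appendices, and Section~\ref{sec-conc} contains closing remarks.

\section{Problem Definition and Main Results}\label{sec-prob}

\subsection{Problem Set-up}

Let $\G=(\V,\Ed)$ be a connected undirected graph with $N\ge2$ nodes and degrees at most $\Delta$. We write $i\sim j$ for $\{i,j\}\in\Ed$, and $\dist$ for the graph distance.

\begin{assumption}\label{ass-net}
The weights are piecewise continuous, satisfy $0\le a_{ij}(t)=a_{ji}(t)\le a^*$, and vanish unless $i\sim j$. There are $T,a_*>0$ such that $\int_t^{t+T}a_{ij}(s)\,ds\ge a_*$ for all $i\sim j$ and $t\ge0$.
\end{assumption}

The active links may form a disconnected graph at every instant, and no dwell time is required. Symmetry and the recurrence of each link are stronger requirements than the joint connectivity used in \cite{yang}.

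\begin{assumption}\label{ass-lyap}
The field $f$ is $C^2$. The function $\varphi$ is $C^1$, convex and positive definite, and $\langle\nabla\varphi,f\rangle\le0$ on $\R^n$. For some $\bar E,m>0$, on the compact convex set $\Omega=\{\varphi\le\bar E\}$,
\[
\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\tfrac m2\|y-x\|^2,\qquad x,y\in\Omega .
\]
\end{assumption}

All initial states lie in $\Omega$. The agents are \emph{conservative} if $\langle\nabla\varphi,f\rangle\equiv0$. We put $e_i(t)=\varphi(x_i(t))$. For $v\in\R^{\V}$ and $Q\subseteq\V$, the average of $v$ over $Q$ is denoted by $\bar v_Q$. The next lemma is the form that the convergence results of \cite{yang} take in our setting.

\begin{lemma}\label{lem-basic}
Under Assumptions~\ref{ass-net} and~\ref{ass-lyap}, both $\max_ie_i(t)$ and $\bar e_\V(t)$ are non-increasing, $x_i(t)-x_j(t)\to0$ for all $i,j$, and all $e_i(t)$ converge to a common limit $E_\star$.
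\end{lemma}

We study the limit $E_\star$ and the following measure of speed.

\begin{definition}
The \emph{disagreement time} $\Te$ of a solution is the Lebesgue measure of the set of $t\ge0$ at which $N^{-2}\sum_{i,j}|e_i(t)-e_j(t)|>\eps$.
\end{definition}

In particular, the mean disagreement falls to $\eps$ no later than time $\Te$. We compare $\Te$ with a purely combinatorial quantity.

\begin{definition}
Let $Q\subseteq\V$, $|Q|\ge2$, induce a connected subgraph. A \emph{routing} assigns to each ordered pair $(i,j)\in Q^2$ a random simple path from $i$ to $j$ inside $Q$. The \emph{routing cost} $\rho(Q)$ is the least $\rho$ for which there is a routing such that each path has expected length at most $\rho$, and each edge lies on at most $\rho|Q|$ paths in expectation. We write $\rho(\G)=\rho(\V)$.
\end{definition}

Clearly $1\le\rho(\G)\le N$. On a vertex-transitive graph, uniformly random shortest paths load all nodes equally, so $\rho(\G)\le\operatorname{diam}\G+1$. In general, the theorem of Leighton and Rao on flows with short paths \cite{lr} gives $\rho(\G)=O(\Delta\Phi^{-1}\log N)$. Here $\Phi=\min_{0<|Q|\le N/2}|\partial Q|/|Q|$, and $\partial Q$ is the set of edges leaving $Q$.

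The \emph{torus} is the nearest-neighbor graph on $\Z_L^d=(\Z/L\Z)^d$, with $L\ge3$. A \emph{cube of side $R\le L$} is a translate of $\{0,\dots,R-1\}^d$. If paths in a cube adjust one coordinate at a time, they have length at most $dR$, and each edge lies on at most $R^{d+1}$ of them. Hence such a cube satisfies
\begin{equation}\label{cube}
\rho(Q)\le dR,\qquad |\partial Q|/|Q|\le 2d/R .
\end{equation}

\subsection{Inherent Dynamics with Shear}

\begin{assumption}[Shear]\label{ass-shear}
There are a $C^2$ map $\lambda:\R^n\to\R^n$ and a strictly increasing $C^1$ function $P:[0,\bar E]\to\R$ such that
\begin{equation}\label{shear}
D\lambda(x)f(x)+Df(x)^{\top}\lambda(x)=\nabla(P\circ\varphi)(x),\qquad x\in\Omega .
\end{equation}
\end{assumption}

The left side of \eqref{shear} is the Lie derivative of the one-form $\langle\lambda,dx\rangle$. Thus the integral of $\lambda$ along a curve carried by the flow grows at a rate equal to the difference of $P\circ\varphi$ between its ends.

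\begin{remark}
By Theorem~\ref{thm-planar} below, Assumption~\ref{ass-shear} holds for anharmonic oscillators such as the Duffing oscillator $\ddot q+q+q^3=0$. It does not require periodic or integrable motion. For example, let $n$ be even, let $J$ be the standard symplectic matrix, and let $\varphi$ be any strongly convex function that is positively homogeneous of degree two and smooth away from $0$. Put $H=\varphi^2$, $f=J\nabla H$ and $\lambda(x)=\frac12Jx$. The left side of \eqref{shear} is $\nabla(\frac12\langle x,\nabla H\rangle-H)=\nabla H$, so the assumption holds with $P(E)=E^2$.
\end{remark}

Unless stated otherwise, positive constants $c,C$ depend only on $f,\varphi,\lambda,P,\bar E$, on $\Delta,a_*,a^*,T$, and on the dimension $d$ of the torus. They do not depend on $N$, on the switching, or on the initial state.

\subsection{The Speed of $\varphi$-synchronization}

\begin{theorem}\label{thm-speed}
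Under Assumptions~\ref{ass-net}--\ref{ass-shear}, every solution of \eqref{sys} satisfies
\begin{equation}\label{main}
\int_0^\infty\frac1{N^2}\sum_{i,j\in\V}\big(P(e_i)-P(e_j)\big)(e_i-e_j)\,dt\le C\rho(\G).
\end{equation}
Consequently $\Te\le C_\eps\,\rho(\G)$ for every $\eps>0$, and $\Te\le C_\eps L$ on the torus $\Z_L^d$.

For conservative agents the last bound is optimal. If $\eps\le\bar E/10$ and $L$ is large, then for any weights satisfying Assumption~\ref{ass-net} some initial state gives $\Te\ge cL$.
\end{theorem}

\begin{remark}
The acceleration concerns the energies, and it can fail for the states. Take $f(z)=\mathrm i(1+|z|^2)z$ and $\varphi=|z|^2$ on $\mathbb C$, a ring with unit weights, and $z_j(0)=\exp(2\pi\mathrm ij/L)$. The phases stay evenly spread and $|z_j(t)|=\exp(-2(1-\cos\frac{2\pi}L)t)$. State synchronization therefore takes a time of order $L^2$.
\end{remark}

\subsection{The Limit of $\varphi$-synchronization}

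\begin{theorem}[Minimum rule]\label{thm-min}
Let Assumptions~\ref{ass-net}--\ref{ass-shear} hold on the torus $\Z_L^d$. For every cube $Q$ of side $R$ and every $s\ge0$,
\[
P(E_\star)\le P\big(\bar e_Q(s)\big)+CR^{-1/6}.
\]
\end{theorem}

For instance, given $\eps>0$, there is an $R$ independent of $L$ such that starting one cube of side $R$ at the origin forces $E_\star\le\eps$. The agents in the cube are not held at the origin afterwards.

If $P'$ is positive, much smaller dips below the maximal energy already have a global effect.

\begin{theorem}\label{thm-one}
Let Assumptions~\ref{ass-net}--\ref{ass-shear} hold on $\Z_L^d$, and let $P'>0$ on $[E_0,\bar E]$ for some $E_0\in(0,\bar E]$. Suppose that $\max_ie_i(s)\le E$ for some $s\ge0$ and $E\in[E_0,\bar E]$.
\begin{itemize}
\item[(i)] If $R\ge R_0$ and some cube $Q$ of side $R$ has $\bar e_Q(s)\le E-R^{-7/2}$, then $E_\star\le E-\delta_R$.
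\item[(ii)] If $d\le3$, $\alpha>0$ and some agent has $e_i(s)\le E-\alpha$, then $E_\star\le E-\delta'_\alpha$.
\end{itemize}
The positive numbers $R_0$, $\delta_R$ and $\delta'_\alpha$ may depend on $E_0$, but not on $E$, $L$, the switching or the initial state.
\end{theorem}

In average consensus, by comparison, lowering one agent by $\alpha$ lowers the limit by $\alpha/N$.

\section{Proofs of the Main Results}\label{sec-proofs}

\subsection{Proof of Lemma~\ref{lem-basic}}

Let $(\Lap(t)v)_i=\sum_ja_{ij}(t)(v_i-v_j)$ and $u_i=\sum_ja_{ij}(x_j-x_i)$. Along \eqref{sys},
\begin{equation}\label{energy}
\dot e=-\Lap(t)e-\Gamma,
\end{equation}
where the dissipation at agent $i$ is
\[
\Gamma_i=-\langle\nabla\varphi(x_i),f(x_i)\rangle+\sum_ja_{ij}\big[e_j-e_i-\langle\nabla\varphi(x_i),x_j-x_i\rangle\big]\ge0 .
\]
Hence $\max_ie_i$ is non-increasing, as in \cite[Lemma~1]{yang}, and the agents stay in $\Omega$. By symmetry of the weights, $\frac d{dt}\sum_ie_i=-\sum_i\Gamma_i$. Together with strong convexity this gives
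\begin{equation}\label{diss}
\int_0^\infty\sum_i\Gamma_i\,dt\le N\bar E,\qquad \|u_i\|^2\le C\sum_ja_{ij}\|x_j-x_i\|^2\le C\Gamma_i .
\end{equation}

Let $i\sim j$ and $z=x_j-x_i$. Since $\|\dot z\|\le C\|z\|+\|u_i\|+\|u_j\|$, Gronwall's inequality applied backward in time yields
\[
\|z(t)\|^2\le C\|z(s)\|^2+C\int_t^{t+T}(\Gamma_i+\Gamma_j),\qquad s\in[t,t+T].
\]
Multiply by $a_{ij}(s)$ and integrate over $s\in[t,t+T]$. By Assumption~\ref{ass-net} and \eqref{diss},
\begin{equation}\label{edge}
\|x_j(t)-x_i(t)\|^2\le C\int_t^{t+T}(\Gamma_i+\Gamma_j),\qquad i\sim j .
\end{equation}
The right side tends to zero by \eqref{diss}. Since $\G$ is connected and $\bar e_\V$ is monotone, the lemma follows.\qed

\medskip
We record two estimates for later use. Let $Q^r=\{i:\dist(i,Q)\le r\}$ and
\[
g_i=\Gamma_i+\sum_{j\sim i}\|x_j-x_i\|^2 .
\]
By \eqref{diss} and \eqref{edge},
\begin{equation}\label{g}
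\int_s^t\sum_{i\in Q}g_i\le C\int_s^{t+T}\sum_{i\in Q^1}\Gamma_i,\qquad \int_0^\infty\bar g_\V\le C .
\end{equation}
Next, let $x$ and $y$ be two solutions with the same weights. Gronwall's inequality for $\sup_j\exp(-\dist(i,j))\|x_j-y_j\|$ gives
\begin{equation}\label{cone}
\|x_i(t)-y_i(t)\|\le\sup_j\,\exp\big(Ct-\dist(i,j)\big)\,\|x_j(0)-y_j(0)\| .
\end{equation}

\subsection{Proof of Theorem~\ref{thm-speed}}

We derive a momentum balance on the edges, in which $P_i=P(e_i)$ acts as a pressure, and test it against a flow whose divergence is $e-\bar e$. This way of testing is modeled on pressure estimates for compressible fluids \cite{fnp} and on interaction Morawetz estimates \cite{ckstt}. The flow is built from paths, as in \cite{sinclair}.

A \emph{flow} is a function $\xi_{ij}=-\xi_{ji}$ on oriented edges. Inner products and norms of flows count each edge once. For $v\in\R^\V$ let $(\dG v)_{ij}=v_j-v_i$. We say that $\xi$ has \emph{divergence} $h$ if $\langle\dG v,\xi\rangle=\langle v,h\rangle$ for all $v$. The momentum is the flow
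\[
k_{ij}=\tfrac12\langle\lambda(x_i)+\lambda(x_j),x_j-x_i\rangle,\qquad i\sim j .
\]
It satisfies $|k_{ij}|\le C\|x_j-x_i\|\le C\min\{1,\sqrt{g_i}\}$.

\begin{lemma}\label{lem-mom}
Let Assumptions~\ref{ass-net}--\ref{ass-shear} hold. At almost every time, every flow $\xi$ that is supported on the edges inside a set $Q$ and has divergence $h$ satisfies
\begin{equation}\label{mom}
\Big|\langle\dot k,\xi\rangle-\sum_iP_ih_i\Big|\le C\|\xi\|_\infty\sum_{i\in Q}g_i+C\sum_{\{i,j\}\in\Ed}|k_{ij}|\,|h_j-h_i| .
\end{equation}
\end{lemma}

\begin{proof}
Put $z=x_j-x_i$ and differentiate $k_{ij}$, using $\dot x_i=f(x_i)+u_i$. By Taylor's formula and \eqref{shear}, the terms containing $f$ add up to
\[
\big\langle D\lambda(x_i)f(x_i)+Df(x_i)^\top\lambda(x_i),z\big\rangle+O(\|z\|^2)=P_j-P_i+O(\|z\|^2).
\]
Here we used that $\nabla(P\circ\varphi)$ is Lipschitz on $\Omega$, which follows from \eqref{shear}. The terms containing $u$ add up to
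\[
\langle\lambda(x_j),u_j\rangle-\langle\lambda(x_i),u_i\rangle+O\big(\|z\|(\|u_i\|+\|u_j\|)\big).
\]
Moreover $\langle\lambda(x_i),u_i\rangle=\zeta_i+O(g_i)$, where $\zeta_i=\sum_{l\sim i}a_{il}k_{il}$. With \eqref{diss} we obtain
\[
\dot k_{ij}=(P_j+\zeta_j)-(P_i+\zeta_i)+O(g_i+g_j).
\]
Take the inner product with $\xi$. Since $a$ is symmetric and $k$ is antisymmetric, $\langle\zeta,h\rangle=-\sum_{\{i,j\}\in\Ed}a_{ij}k_{ij}(h_j-h_i)$, and \eqref{mom} follows.
\end{proof}

Let $Q$ induce a connected subgraph and fix an optimal routing of $Q$. Let $\pi^{ij}$ be the expectation of the unit flow along the path from $i$ to $j$. For $v\in\R^Q$ define
\[
\B_Qv=\frac1{2|Q|}\sum_{i,j\in Q}(v_j-v_i)\,\pi^{ij}.
\]
Since $\langle\dG w,\pi^{ij}\rangle=w_j-w_i$, the flow $\B_Qv$ has divergence $(v-\bar v_Q)\mathbf 1_Q$. Furthermore,
\begin{equation}\label{B}
\|\B_Qv\|_p\le\rho(Q)\,\|v\|_p,\qquad p=1,2,\infty .
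\end{equation}
The bound on path lengths gives $p=1$, and the bound on edge loads gives $p=\infty$. The case $p=2$ follows from $\|\B_Q\|_2^2\le\|\B_Q\|_1\|\B_Q\|_\infty$.

Define the nonnegative quantity
\[
D_Q=\frac1{|Q|^2}\sum_{i,j\in Q}(P_i-P_j)(e_i-e_j)=\frac2{|Q|}\sum_{i\in Q}P_i(e_i-\bar e_Q).
\]

\begin{lemma}\label{lem-int}
Let Assumptions~\ref{ass-net}--\ref{ass-shear} hold. For $0\le s\le t$,
\[
\int_s^tD_Q\le C\rho(Q)\Big(1+\int_s^t\bar g_Q\Big)+C(t-s)\frac{|\partial Q|}{|Q|}.
\]
\end{lemma}

\begin{proof}
All norms in this proof are taken over the nodes or edges inside $Q$. Let $\rho=\rho(Q)$ and $I(t)=\langle k,\B_Qe\rangle$. By \eqref{B}, $|I|\le\|k\|_\infty\,\rho\,\|e\|_1\le C\rho|Q|$. We have
\[
\dot I=\langle\dot k,\B_Qe\rangle+\langle k,\B_Q\dot e\rangle .
\]
For the first term, apply Lemma~\ref{lem-mom} with $\xi=\B_Qe$ and $h=(e-\bar e_Q)\mathbf 1_Q$. Then $\|\xi\|_\infty\le\rho\bar E$. The product $|k_{ij}||h_j-h_i|$ is at most $Cg_i$ on edges inside $Q$, at most $C$ on $\partial Q$, and zero elsewhere.

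For the second term, note that $|(\Lap e)_i|^2\le Cg_i$. Then \eqref{energy} and \eqref{B} give
\[
|\langle k,\B_Q\dot e\rangle|\le\rho\,\|k\|_2\|\Lap e\|_2+\rho\,\|k\|_\infty\|\Gamma\|_1\le C\rho\sum_{i\in Q}g_i .
\]
Therefore $\frac12|Q|D_Q\le\dot I+C\rho\sum_{i\in Q}g_i+C|\partial Q|$. Integration proves the lemma.
\end{proof}

We now prove Theorem~\ref{thm-speed}. Lemma~\ref{lem-int} with $Q=\V$, together with \eqref{g}, gives \eqref{main}. If $N^{-2}\sum_{i,j}|e_i-e_j|>\eps$, then the pairs with $|e_i-e_j|\ge\eps/2$ contribute at least $\eps/2$ to this average. Hence
\[
D_\V\ge\frac\eps2\min_{0\le E\le\bar E-\eps/2}\big[P(E+\eps/2)-P(E)\big]>0 .
\]
Thus $\Te\le C_\eps\rho(\G)$, and \eqref{cube} gives the bound on the torus.

For the lower bound, start the agents whose first coordinate lies in $[0,L/2)$ at one point of energy $\bar E$, and the others at the origin. Compare this solution with the two synchronized solutions issued from these points, whose energies are constant. By \eqref{cone}, for $t\le cL$ the agents at distance at least $L/8$ from the opposite half keep their initial energy, up to an error $o(1)$ as $L\to\infty$. They form two groups of $(\frac14+o(1))N$ agents each. The mean disagreement is therefore at least $\bar E/8-o(1)$ on $[0,cL]$.\qed

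\subsection{Proof of Theorem~\ref{thm-min}}

Diffusion needs a time of order $R^2$ to refill a cube of side $R$ with energy. By Lemma~\ref{lem-int}, the energies in a cube of side $2R$ become nearly equal much sooner. The next lemma makes the first statement precise.

\begin{lemma}\label{lem-def}
Let Assumptions~\ref{ass-net} and~\ref{ass-lyap} hold on $\Z_L^d$. Suppose that $\max_ie_i(s)\le E$, and call $b_i=E-e_i$ the \emph{deficit} of agent $i$. For $A\subseteq\V$, $\tau\ge1$, $r>0$ and $t\in[s,s+\tau]$,
\[
\sum_{i\in A^r}b_i(t)\ge(1-\eta)\Big(\sum_{i\in A}b_i(s)+\int_s^t\sum_{i\in A}\Gamma_i\Big),\qquad \eta=C\tau^{d/2}\exp\Big(-\frac r{2\sqrt\tau}\Big).
\]
\end{lemma}

\begin{proof}
Let $p_{u,t}$ be the transition matrix of $\dot v=-\Lap(t)v$ from time $u$ to time $t$. It is doubly stochastic. By \eqref{energy},
\[
b(t)=p_{s,t}\,b(s)+\int_s^tp_{u,t}\,\Gamma(u)\,du,
\]
and all terms are nonnegative. It suffices to show that $\sum_{i:\dist(i,j)>r}p_{u,t}(i,j)\le\eta$ whenever $0\le t-u\le\tau$.

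We use Davies' exponential weights \cite{davies}. Fix $j$, and let $v_i=p_{u,t}(i,j)$, $\beta=\tau^{-1/2}$ and $w_i=\exp(\beta\dist(i,j))$. For $i\sim l$ we have $(w_i-w_l)^2\le2\beta^2w_iw_l$. Hence
\[
\frac d{dt}\sum_iw_i^2v_i^2=-2\sum_{\{i,l\}\in\Ed}a_{il}\big[(w_iv_i-w_lv_l)^2-(w_i-w_l)^2v_iv_l\big]\le C\beta^2\sum_iw_i^2v_i^2 .
\]
Thus $p_{u,t}(i,j)\le C\exp(-\beta\dist(i,j))$. Summing over $\dist(i,j)>r$ gives the claim.
\end{proof}

After enlarging $C$ in Theorem~\ref{thm-min}, we may assume that $R$ exceeds any given constant. Suppose that $R<L$, and let $Q'\supset Q$ be a cube of side $\min\{2R,L\}$. We claim that for some $t\ge s$,
\begin{equation}\label{double}
P\big(\bar e_{Q'}(t)\big)\le P\big(\bar e_Q(s)\big)+CR^{-1/6}.
\end{equation}
Put $\tau=R^{3/2}$, $r=R^{5/6}$ and $\sigma=R^{-1/6}$. We use Lemma~\ref{lem-def} with $E=\bar E$ and with $2\tau$ in place of $\tau$. For large $R$ we have $\eta\le\sigma\le1/2$ and $T\le\tau$.

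\medskip
\noindent Step 1. Take $A=Q$. Since $|Q^r\setminus Q|\le C\sigma|Q|$ and $0\le b_i\le\bar E$, we obtain
\begin{equation}\label{leak}
\bar e_Q(t)\le\bar e_Q(s)+C\sigma,\qquad t\in[s,s+\tau].
\end{equation}

\noindent Step 2. Take $A=(Q')^1$. Since $|A^r|\le CR^d$, Lemma~\ref{lem-def} and \eqref{g} give $\int_s^{s+\tau}\bar g_{Q'}\le C$. By Lemma~\ref{lem-int} and \eqref{cube}, $\int_s^{s+\tau}D_{Q'}\le CR$. Hence $D_{Q'}(t)\le C\sigma^3$ for some $t\in[s,s+\tau]$.

\medskip
\noindent Step 3. Fix this $t$. Since $P$ is Lipschitz and increasing, the variance of $(P_i)_{i\in Q'}$ is at most $CD_{Q'}\le C\sigma^3$. By Chebyshev's inequality, all but a fraction $C\sigma$ of the agents in $Q'$ have their energy in the interval
\[
K=\{E\in[0,\bar E]:|P(E)-\bar P_{Q'}|\le\sigma\}.
\]
The same is true in $Q$, because $|Q'|\le2^d|Q|$. Both $\bar e_Q(t)$ and $\bar e_{Q'}(t)$ therefore lie within $C\sigma$ of $K$. Thus $|P(\bar e_{Q'}(t))-P(\bar e_Q(t))|\le C\sigma$, which together with \eqref{leak} proves \eqref{double}.

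\medskip
Now iterate \eqref{double} until the cube is the whole torus. The errors form a geometric series with sum at most $CR^{-1/6}$. Since $E_\star\le\bar e_\V(t)$ for all $t$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm-one}}

Here constants may also depend on $E_0$. Since $P$ is strictly increasing and $P'>0$ on $[E_0,\bar E]$, compactness gives
\begin{equation}\label{twist}
cb\le P(E)-P(E-b)\le Cb,\qquad E\in[E_0,\bar E],\quad 0\le b\le E .
\end{equation}
We show that a small mean deficit spreads to a much larger cube while losing only a constant factor. The argument is in the spirit of test-function proofs of Fujita-type blow-up \cite{fujita}.

\begin{lemma}\label{lem-amp}
Let $\nu=1/(20(d+1))$. In the setting of Theorem~\ref{thm-one} there is $c_1>0$ such that the following holds for all large $R$. Let $S=\lceil R^{1+\nu}\rceil$ and $L\ge6S$. If a cube $Q$ of side $R$ has mean deficit $\alpha\ge R^{-7/2}$ at time $s$, then at a later time some cube of side $6S$ has mean deficit at least $c_1\alpha$.
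\end{lemma}

\begin{proof}
Let $\tau=R^{19/10}$. Choose a cube $Q_1\supseteq Q^{2S}$ of side $5S$ and a cube $Q_2\supseteq(Q_1)^{R+1}$ of side $6S$. Let $\alpha'$ be the mean deficit of $Q_2$ at time $s+\tau+T$. We use Lemma~\ref{lem-def} with $r=R$ and with $2\tau$ in place of $\tau$, so that $\eta\le1/2$ for large $R$. Together with \eqref{g}, it gives for $t\in[s,s+\tau]$
\begin{equation}\label{three}
\sum_{i\in Q^R}b_i(t)\ge\tfrac12\alpha R^d,\qquad \sum_{i\in Q_1}b_i(t)\le C\alpha'S^d,\qquad \int_s^{s+\tau}\sum_{i\in Q_1}g_i\le C\alpha'S^d .
\end{equation}

Let $v$ and $w$ be the probability vectors proportional to $(2R-\dist(\cdot,Q))_+$ and to $(2S-\dist(\cdot,Q))_+$. Then $v\ge cR^{-d}$ on $Q^R$, and $w\le CS^{-d}$. The vector $h=v-w$ has sum zero, $\|h\|_\infty\le CR^{-d}$ and $\|\dG h\|_\infty\le CR^{-d-1}$. Both $h$ and $\dG h$ are supported inside $Q_1$. The time-independent flow $\xi=\B_{Q_1}h$ has divergence $h$ and satisfies $\|\xi\|_\infty\le CSR^{-d}$.

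By \eqref{twist} and \eqref{three},
\[
-\sum_iP_ih_i=\sum_i\big(P(E)-P_i\big)(v_i-w_i)\ge c\alpha-C\alpha' .
\]
Lemma~\ref{lem-mom} therefore gives, almost everywhere on $[s,s+\tau]$,
\[
c\alpha\le C\alpha'-\frac d{dt}\langle k,\xi\rangle+CR^{-d}\sum_{i\in Q_1}\Big(Sg_i+\frac{\sqrt{g_i}}R\Big).
\]
Multiply by the symmetric tent function $\chi$ on $[s,s+\tau]$ with integral one. It vanishes at both ends, and $\chi\le2/\tau$, $|\dot\chi|\le4/\tau^2$. Integrate by parts and use $|\langle k,\xi\rangle|\le CSR^{-d}\sum_{Q_1}\sqrt{g_i}$. By \eqref{three} and the Cauchy--Schwarz inequality, $\tau^{-1}\int_s^{s+\tau}\sum_{Q_1}\sqrt{g_i}\le CS^d\sqrt{\alpha'/\tau}$. We obtain
\[
\alpha\le C\alpha'+C\Big(\frac SR\Big)^d\bigg[\Big(\frac S\tau+\frac1R\Big)\sqrt{\frac{\alpha'}\tau}+\frac S\tau\,\alpha'\bigg].
\]
Now $1/R\le S/\tau$, $(S/R)^dS/\tau\le CR^{-17/20}$ and $\tau^{-1/2}=R^{-19/20}$. Hence
\[
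\alpha\le C\alpha'+CR^{-9/5}\sqrt{\alpha'}\le C\alpha'+R^{-18/5}.
\]
For large $R$ the last term is at most $\alpha/2$, which proves the lemma.
\end{proof}

To prove (i), put $R_1=R$ and $R_{j+1}=6\lceil R_j^{1+\nu}\rceil$. Fix an integer $M$ with $(1+\nu)^{M-1}\ge24$, so that $R_M\ge R^{24}$.

Case I: $L<R_M$. Then $E_\star\le\bar e_\V(s)\le E-R^{d-7/2}R_M^{-d}$.

Case II: $L\ge R_M$. For large $R$ we have $c_1R_j^{-7/2}\ge R_{j+1}^{-7/2}$, so Lemma~\ref{lem-amp} can be applied $M-1$ times. It produces a cube of side $R_M$ with mean deficit at least $c_1^{M-1}R^{-7/2}$. By Theorem~\ref{thm-min} and \eqref{twist},
\[
P(E_\star)\le P(E)-cR^{-7/2}+CR^{-4}.
\]
For $R\ge R_0$ this implies $E_\star\le E-cR^{-7/2}$.

To prove (ii), choose $R\ge R_0$ with $\alpha R^{-d}\ge R^{-7/2}$, which is possible because $d\le3$. If $L\ge R$, apply (i) to a cube containing the agent. If $L<R$, then $E_\star\le\bar e_\V(s)\le E-\alpha R^{-d}$.\qed

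\section{Planar Oscillator Networks}\label{sec-planar}

A \emph{planar oscillator} is a pair $(f,\varphi)$ of $C^\infty$ maps on $\R^2$ that satisfies Assumption~\ref{ass-lyap}, is conservative, and has $f\ne0$ away from the origin. Each curve $\{\varphi=E\}$ with $E>0$ is then a periodic orbit, whose angular frequency we denote by $\omega(E)$. A ray from the origin crosses each orbit once, transversally. Measuring time from this ray defines a smooth phase $\theta:\R^2\setminus\{0\}\to\R/2\pi\Z$ with $\langle\nabla\theta,f\rangle=\omega(\varphi)$. The pair $(\varphi,\theta)$ is a smooth system of coordinates on $\R^2\setminus\{0\}$.

\subsection{Anharmonic vs.\ Isochronous Dynamics}

For planar oscillators, the shear condition describes exactly when the acceleration occurs.

\begin{theorem}\label{thm-planar}
Fix $d\ge1$, and fix $a_*,a^*,T$ with $a_*\le a^*T$. For a planar oscillator the following are equivalent.
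\begin{itemize}
\item[(i)] The frequency $\omega$ is not constant on any open subinterval of $(0,\bar E)$.
\item[(ii)] Assumption~\ref{ass-shear} holds.
\item[(iii)] For each $\eps>0$ there is $C_\eps$ such that $\Te\le C_\eps L$ on $\Z_L^d$, for all $L$, all weights satisfying Assumption~\ref{ass-net} and all initial states.
\end{itemize}
Suppose instead that $\omega$ is constant near $\varphi(y)\in(0,\bar E)$. Then for some $\eps>0$ and all large $L$ there are solutions with constant weights and $\Te\ge cL^2$. Moreover, for each $\delta>0$ the point $y$ has a neighborhood, independent of the network, such that $|E_\star-\varphi(y)|\le\delta$ whenever all agents start in it.
\end{theorem}

The proof is in Appendix~\ref{app-a}.

\subsection{Random Initial States}

Fix $\ell\ge3$ and weights on $\Z^d$ that satisfy Assumption~\ref{ass-net} and are invariant under translation by $\ell\Z^d$. We call such weights \emph{spatially periodic}. They need not be periodic in time. They define a network on $\Z_L^d$ for every multiple $L$ of $\ell$.

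\begin{theorem}\label{thm-death}
Consider a planar oscillator with $\omega'\ne0$ on $(0,\bar E]$, and fix spatially periodic weights in any dimension $d\ge1$. Let the initial states be independent, with a common law $\mu$ on $\Omega$ whose support has nonempty interior. For every $\eps>0$ there are $c,C>0$, which may depend on $\eps$, $\mu$ and the weights, such that for all multiples $L$ of $\ell$,
\[
\Pr(E_\star>\eps)\le C\exp(-cL^d).
\]
\end{theorem}

The proof is in Appendix~\ref{app-b}.

\begin{remark}
Let $\mu$ be uniform on a tiny ball around a point $y\ne0$. Without the random error, the network would oscillate forever with energy $\varphi(y)$. Theorem~\ref{thm-min}, applied at $s=0$, bounds $E_\star$ only by about the lowest energy in the ball. Theorem~\ref{thm-death} says that a large network loses almost all of its energy, however small the ball and however strong the coupling. By Theorem~\ref{thm-planar}, isochronous oscillators lose almost none.
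\end{remark}

\section{Conclusions}\label{sec-conc}

For agents with a strongly convex Lyapunov function and shear, coupled through symmetric and recurrently active links, we have bounded the disagreement time by the routing cost of the graph. On tori the bound is of optimal order for conservative agents, and the limit obeys a minimum rule. For planar oscillators with nondegenerate shear and spatially periodic weights, the same mechanism makes synchronous oscillation fragile: a large torus with slightly random initial states synchronizes almost at rest.

Our rate concerns the total time of mean disagreement. It bounds neither the worst pair of agents nor the last time of disagreement. Such bounds remain open, as do extensions to directed graphs and to joint connectivity without recurrent links. We also do not know the best exponents in Theorems~\ref{thm-min} and~\ref{thm-one}.

\begin{thebibliography}{99}

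\bibitem{yang} T.~Yang, Z.~Meng, G.~Shi, Y.~Hong and K.~H. Johansson, ``Network synchronization with nonlinear dynamics and switching interactions,'' arXiv:1401.6541, 2014.

\bibitem{jlm} A.~Jadbabaie, J.~Lin and A.~S. Morse, ``Coordination of groups of mobile autonomous agents using nearest neighbor rules,'' \emph{IEEE Trans. Automat. Control}, vol.~48, 2003.

\bibitem{moreau} L.~Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Automat. Control}, vol.~50, 2005.

\bibitem{wu-chua} C.~W. Wu and L.~O. Chua, ``Synchronization in an array of linearly coupled dynamical systems,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~42, 1995.

\bibitem{shi} G.~Shi, A.~Proutiere and K.~H. Johansson, ``Network synchronization with convexity,'' arXiv:1412.7011, 2014.

\bibitem{noot} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Automat. Control}, vol.~54, 2009.

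\bibitem{ot} A.~Olshevsky and J.~N. Tsitsiklis, ``A lower bound for distributed averaging algorithms on the line graph,'' \emph{IEEE Trans. Automat. Control}, vol.~56, 2011.

\bibitem{dhn} P.~Diaconis, S.~Holmes and R.~M. Neal, ``Analysis of a nonreversible Markov chain sampler,'' \emph{Ann. Appl. Probab.}, vol.~10, 2000.

\bibitem{clp} F.~Chen, L.~Lov\'asz and I.~Pak, ``Lifting Markov chains to speed up mixing,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1999.

\bibitem{olshevsky} A.~Olshevsky, ``Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control,'' arXiv:1411.4186, 2014.

\bibitem{dvinskikh} D.~Dvinskikh, A.~Novitskii, D.~Yarmoshik, A.~Rogozin, V.~Matyukhin and A.~Gasnikov, ``Accelerated consensus and decentralized optimization over slowly varying networks,'' arXiv:2609.33824, 2026.

\bibitem{cortes} J.~Cort\'es, ``Distributed algorithms for reaching consensus on general functions,'' \emph{Automatica}, vol.~44, 2008.

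\bibitem{aek} D.~G. Aronson, G.~B. Ermentrout and N.~Kopell, ``Amplitude response of coupled oscillators,'' \emph{Physica D}, vol.~41, 1990.

\bibitem{ms} R.~E. Mirollo and S.~H. Strogatz, ``Amplitude death in an array of limit-cycle oscillators,'' \emph{J. Stat. Phys.}, vol.~60, 1990.

\bibitem{gs} T.~Gallay and A.~Scheel, ``Diffusive stability of oscillations in reaction-diffusion systems,'' \emph{Trans. Amer. Math. Soc.}, vol.~363, 2011.

\bibitem{lr} T.~Leighton and S.~Rao, ``Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms,'' \emph{J. ACM}, vol.~46, 1999.

\bibitem{fnp} E.~Feireisl, A.~Novotn\'y and H.~Petzeltov\'a, ``On the existence of globally defined weak solutions to the Navier--Stokes equations,'' \emph{J. Math. Fluid Mech.}, vol.~3, 2001.

\bibitem{ckstt} J.~Colliander, M.~Keel, G.~Staffilani, H.~Takaoka and T.~Tao, ``Global existence and scattering for rough solutions of a nonlinear Schr\"odinger equation on $\R^3$,'' \emph{Comm. Pure Appl. Math.}, vol.~57, 2004.

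\bibitem{sinclair} A.~Sinclair, ``Improved bounds for mixing rates of Markov chains and multicommodity flow,'' \emph{Combin. Probab. Comput.}, vol.~1, 1992.

\bibitem{davies} E.~B. Davies, ``Large deviations for heat kernels on graphs,'' \emph{J. London Math. Soc.}, vol.~47, 1993.

\bibitem{fujita} H.~Fujita, ``On the blowing up of solutions of the Cauchy problem for $u_t=\Delta u+u^{1+\alpha}$,'' \emph{J. Fac. Sci. Univ. Tokyo Sect. I}, vol.~13, 1966.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm-planar}}\label{app-a}

\noindent Step 1. We show that (i) implies (ii). Let $\psi$ be a smooth function with compact support in $(0,\infty)$, and put $\lambda=\psi(\varphi)\,\omega'(\varphi)\nabla\theta$. Since $\varphi$ is conserved,
\[
D\lambda\,f+Df^\top\lambda=\psi(\varphi)\,\omega'(\varphi)\,\nabla\langle\nabla\theta,f\rangle=\psi(\varphi)\,\omega'(\varphi)^2\,\nabla\varphi .
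\]
Choose such functions $\psi_j\ge0$, $j\ge1$, whose positivity sets cover $(0,\infty)$, and take $\psi=\sum_jc_j\psi_j$. Let $c_j>0$ decrease so fast that the series for $\lambda$ converges in $C^2(\R^2)$ and the series for $\psi\,\omega'^2$ converges uniformly. Then \eqref{shear} holds with
\begin{equation}\label{Pplanar}
P(E)=\int_0^E\psi(u)\,\omega'(u)^2\,du ,
\end{equation}
and $P$ is strictly increasing under (i). Theorem~\ref{thm-speed} shows that (ii) implies (iii).

\medskip
\noindent Step 2. It remains to prove the last two assertions of the theorem, the first of which shows that (iii) implies (i). Let $\omega=\omega_0$ near $\varphi(y)$. Use the coordinates $z_i=(e_i,\theta(x_i)-\omega_0t)$, with the phase lifted to $\R$. Let $K$ be a disc of small radius $r$ centered at $(\varphi(y),\theta(y))$. While all $z_i$ lie in $K$, Taylor's formula gives, uniformly in $t$,
\[
\dot z_i=\sum_ja_{ij}\big[z_j-z_i+O(\|z_j-z_i\|^2)\big].
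\]
For $z\in K$ put $V_i=\|z_i-z\|^2$. If $r$ is small, then
\[
\dot V_i\le\sum_ja_{ij}\big[V_j-V_i-(1-Cr)\|z_j-z_i\|^2\big]\le-(\Lap V)_i .
\]
Hence $V(t)\le p_{0,t}V(0)$ componentwise. Taking for $z$ the center of $K$, we see that agents which all start in a smaller concentric disc stay in it. This proves the assertion on $E_\star$.

Now give all links the constant weight $a^*$. Start the two halves of the torus at interior points $z,z'$ of $K$ that have the same phase and different energies. The matrix $p_{0,t}$ describes a simple random walk, which moves a distance $L/8$ or more with probability at most $Ct/L^2$. Hence, for $t\le cL^2$, each agent at distance at least $L/8$ from the opposite half stays within $\|z-z'\|/4$ of its starting point. For large $L$, the mean disagreement is thus bounded below by a positive constant on $[0,cL^2]$.\qed

\section{Proof of Theorem~\ref{thm-death}}\label{app-b}

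By \eqref{Pplanar}, Assumption~\ref{ass-shear} holds with $P'>0$ on $(0,\bar E]$. We first need a continuity property.

\begin{lemma}\label{lem-cont}
For a planar oscillator on a fixed network satisfying Assumption~\ref{ass-net}, the limit $E_\star$ is a continuous function of the initial state at every point where it is positive.
\end{lemma}

\begin{proof}
Constants here may depend on the network and on the value $E_1>0$ of $E_\star$ at the point considered. Apply \eqref{edge} to the scalar system with $f=0$ and $\varphi(v)=v^2$. For a solution $v$ with mean zero it gives $\|v(t)\|^2\le C(\|v(t)\|^2-\|v(t+T)\|^2)$. Thus $p_{s,t}$ has norm at most $C\exp(-2\kappa(t-s))$ on vectors of mean zero, for some $\kappa>0$.

Suppose that the agents are close to each other and have energies at least $E_1/2$. Lift their phases to nearby real numbers $\theta_i$, and put $\sigma=\|e-\bar e_\V\mathbf 1\|+\|\theta-\bar\theta_\V\mathbf 1\|$. By Taylor's formula,
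\[
\dot e=-\Lap e+O(\sigma^2),\qquad \dot\theta=\omega(e)-\Lap\theta+O(\sigma^2).
\]
Apply variation of constants first to $e-\bar e_\V\mathbf 1$ and then to $\theta-\bar\theta_\V\mathbf 1$. The mean-zero part of $\omega(e)$ is $O(\|e-\bar e_\V\mathbf 1\|)$, so
\[
\sigma(t)\le C\exp(-\kappa(t-s))\,\sigma(s)+C\int_s^t\exp(-\kappa(t-u))\,\sigma(u)^2\,du .
\]
Also $\frac d{dt}\bar e_\V=O(\sigma^2)$. If $\bar e_\V(s)\ge3E_1/4$ and $\sigma(s)$ is small, a continuation argument gives $\sigma(t)\le C\sigma(s)\exp(-\kappa(t-s))$ for all $t\ge s$. Hence $|E_\star-\bar e_\V(s)|\le C\sigma(s)^2$.

Along the given solution, $\sigma(s)\to0$ and $\bar e_\V(s)\to E_1$ by Lemma~\ref{lem-basic}. The claim follows from continuous dependence on $[0,s]$, with $s$ large.
\end{proof}

Let $U$ be an open ball contained in the support of $\mu$ and in $\{\varphi<\bar E\}$. A \emph{pattern} is an initial state with all $x_i\in U$, on a torus whose side is a multiple of $\ell$. Let $E_0<\bar E$ be the infimum of $E_\star$ over all patterns on all such tori. In Steps 1--3 we suppose that $E_0>0$ and reach a contradiction. Constants in these steps may depend on $E_0$.

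\medskip
\noindent Step 1. Let $X_Q(t)$ be the average of the states $x_i(t)$ over a cube $Q$. Call $Q$ \emph{defective} at time $t$ if $\varphi(X_Q(t))\le E_0/2$. We claim that for each large $R$ there is $\delta>0$ with the following property. If $L\ge3R$, $E\in[E_0,\bar E]$, $\max_ie_i(t)\le E$, and some cube of side $R$ is defective at time $t$, then $E_\star\le E-\delta$.

For $v\in\R^Q$ with mean zero we have $\|v\|_2^2=\langle\dG v,\B_Qv\rangle$. By \eqref{B}, this gives $\|v\|_2\le\rho(Q)\|\dG v\|_2$, where the last norm is over the edges inside $Q$. Apply this to the components of $x_i-X_Q$, and use \eqref{cube} and \eqref{edge}:
\[
\sum_{i\in Q}\|x_i(t)-X_Q(t)\|^2\le CR^2\int_t^{t+T}\sum_{i\in Q}\Gamma_i .
\]
In a defective cube, each agent satisfies $E_0/2\le E-\varphi(X_Q)\le b_i+C\|x_i-X_Q\|$. Hence $b_i+\|x_i-X_Q\|^2\ge c$, and
\[
\sum_{i\in Q}b_i(t)+\int_t^{t+T}\sum_{i\in Q}\Gamma_i\ge cR^{d-2}.
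\]
By Lemma~\ref{lem-def} with $r=R$, the concentric cube of side $3R$ has mean deficit at least $cR^{-2}$ at time $t+T$. For large $R$ this exceeds $(3R)^{-7/2}$, so the claim follows from Theorem~\ref{thm-one}(i).

The circle-valued map $\theta$ is Lipschitz on $\{E_0/2\le\varphi\le\bar E\}$. Fix $R$ so large that the claim holds, and that points of this set within distance $\operatorname{diam}(\Omega)/R$ have phases differing by less than $1$. This also fixes $\delta$. Put $E=\min\{E_0+\delta/2,\bar E\}$.

\medskip
\noindent Step 2. We construct two nearby patterns with different limits. Choose a torus, of side $L_0$, that carries a pattern with limit $E_A<E$. On the connected set of patterns of this torus, $E_\star$ is continuous by Lemma~\ref{lem-cont}. It is not constant, because the pattern $x_i\equiv y$ has limit $\varphi(y)$. The closed set $\{E_\star=E_A\}$ is therefore not open. So there is a pattern $A$ with limit $E_A$ that can be approximated arbitrarily well by patterns $B$ with limits $E_B\ne E_A$.

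Choose $t_1$ such that all energies of the solution issued from $A$ are below $E$ at time $t_1$. Consider a torus whose side $L\ge3R$ is a multiple of $L_0$. A \emph{mixture} is an initial state on it that agrees at each site with the periodic extension of $A$ or with that of $B$. By \eqref{cone}, we can fix $B$ so close to $A$ that every mixture satisfies $\max_ie_i(t_1)\le E$.

No mixture has a defective cube of side $R$ at any time $t\ge t_1$. Otherwise Step~1 would give a pattern with $E_\star\le E-\delta<E_0$.

\medskip
\noindent Step 3. We show that a large mixture must have such a cube. Let $L\to\infty$ through even multiples of $L_0$. Use $A$ at the sites whose first coordinate is within $L/4$ of $0$, and $B$ elsewhere. For $y\in\Z_L^d$, let $X_y$ be the average state over the cube of side $R$ with corner $y$, and let $y'=y+(1,0,\dots,0)$.

We have $\|X_{y'}-X_y\|\le\operatorname{diam}(\Omega)/R$, and no cube is defective for $t\ge t_1$. So $\theta(X_{y'})-\theta(X_y)$ has a representative $\vartheta_y(t)\in(-1,1)$. It is continuous for $t\ge t_1$ and satisfies $|\vartheta_y|\le C\|X_{y'}-X_y\|$. The average phase difference along rows is
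\[
W(t)=L^{1-d}\sum_{y:\,0\le y_1<L/2}\vartheta_y(t),
\]
and it satisfies
\[
|W(t)|\le CL^{1-d}\sum_{i\in\V}\sqrt{g_i(t)}\le CL\sqrt{\bar g_\V(t)} .
\]
Fix a small $\gamma>0$. By \eqref{g}, there are times $t'\in[\gamma L,2\gamma L]$ and $t''\in[3\gamma L,4\gamma L]$ at which $\bar g_\V=O(1/L)$. Hence
\begin{equation}\label{W}
W(t'')-W(t')=O(\sqrt L).
\end{equation}

On the other hand, lift each $\theta(X_y(t))$ continuously in $t$. The change of $\vartheta_y$ over $[t',t'']$ is the phase advance of $X_{y'}$ minus that of $X_y$. The changes along a row therefore add up to the phase advance at $y_1=L/2$ minus the phase advance at $y_1=0$.

If $\gamma$ is small, \eqref{cone} shows that for $t\le4\gamma L$ the agents in the cubes with $y_1=0$ stay within $o(1)$ of the periodic solution issued from $A$. That solution does not depend on $L$, and it synchronizes by Lemma~\ref{lem-basic}. The phase velocity $\omega(e_i)+\langle\nabla\theta(x_i),u_i\rangle$ of each of its agents tends to $\omega(E_A)$. The phase advance at $y_1=0$ is thus $(\omega(E_A)+o(1))(t''-t')$, uniformly over rows. The same argument applies to $B$ at $y_1=L/2$. We conclude that
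\[
W(t'')-W(t')=\big(\omega(E_B)-\omega(E_A)+o(1)\big)(t''-t').
\]
Since $\omega$ is strictly monotone and $t''-t'\ge\gamma L$, this contradicts \eqref{W}. Hence $E_0=0$.

\medskip
\noindent Step 4. Let $0<\eps<\bar E$. Since $E_0=0$, there are a pattern $A$ and a time $t_2$ at which all its energies are below $\eps/2$. Choose $R$ anew so that $P(\eps/2)+CR^{-1/6}\le P(\eps)$, with $C$ from Theorem~\ref{thm-min}.

Extend solutions periodically to $\Z^d$, where \eqref{cone} remains valid. It yields a multiple $M\ge R$ of $\ell$ and a number $\sigma>0$ with the following property. Suppose that, on a cube of side $M$ with corner in $\ell\Z^d$, the initial state is within $\sigma$ of the corresponding translate of $A$ at every site. Then a central cube of side $R$ has all energies at most $\eps/2$ at time $t_2$, whatever the other initial states in $\Omega$ are. In that case Theorem~\ref{thm-min} gives $E_\star\le\eps$.

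Since $U$ lies in the support of $\mu$, a given cube of side $M$ matches $A$ in this way with a probability $q>0$ that does not depend on $L$. The torus contains $\lfloor L/M\rfloor^d$ disjoint such cubes, and their initial states are independent. Therefore
\[
\Pr(E_\star>\eps)\le(1-q)^{\lfloor L/M\rfloor^d},
\]
which proves the theorem.\qed

\end{document}
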